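\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[lmargin=2cm,rmargin=2cm,tmargin=2cm,bmargin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\e}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\cell}{cell}
\newcommand{\ketbra}[2]{| #1 \rangle \langle #2 |}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}

\title{Quantum Side Information Obstructs the Sparsification of Measurements}
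\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aubrun and Lancien showed that every POVM on $\C^d$ can be replaced, up to a factor $1+\e$ in its distinguishability norm, by a sub-POVM with $O(\e^{-2}d^2\log d)$ outcomes. Their result is unaffected by classical side information. We prove that it fails in the presence of quantum side information of unrestricted dimension.

For small $\e$ and $d\geq \e^{-1/2}$, some POVM on $\C^d$ then requires $(2\e d^2)^{c/\e}$ outcomes, so that no bound $C(\e)d^A$ holds with an absolute exponent $A$. Allowing a large constant distortion does not restore a nearly quadratic bound: for large $d$, distortion $\lambda\leq c\sqrt{\log d/\log\log d}$ may require $d^{2+c/\lambda^2}$ outcomes. The uniform POVM itself requires $\exp(c\min(d,\e^{-1/4}))$ outcomes at distortion $1+\e$.

In the language of Banach spaces, the theorem that $n$-dimensional subspaces of $L^1$ embed into $\ell_1^{O(n\log n)}$ is false for completely isomorphic embeddings, whatever constant distortion is allowed.
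\end{abstract}

\maketitle

\section*{Introduction}

Every $n$-dimensional subspace of $L^1$ embeds with distortion $1+\e$ into $\ell_1^N$ for $N=O(\e^{-2}n\log n)$. This is Talagrand's form \cite{Talagrand} of a theorem developed in \cite{FLM,Schechtman,BLM}, and Reis and Rothvoss \cite{RR} have recently removed the factor $\log n$. Aubrun and Lancien \cite{AL} turned this theory into a statement about quantum measurements (POVMs): as far as state discrimination is concerned, about $d^2$ outcomes are enough for any measurement on $\C^d$. They also proved that such an approximation survives when the POVM is tensored with another POVM.

A measured system is often entangled with a second one, which can be kept in a quantum memory until the outcome is known. The tensorization theorem of \cite{AL} does not cover this situation, and it is natural to ask whether measurements can still be sparsified. For subspaces of $L^1$, the question is whether the embeddings above have an analogue in the category of operator spaces.

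We show that the answer is negative when the dimension of the memory is unrestricted. For the worst POVM, the exponent of $d$ has to grow at least like $1/\e$ as the distortion $1+\e$ tends to $1$ (Theorem \ref{theorem:small}), and it is strictly larger than $2$ for every constant distortion (Theorem \ref{theorem:large}). For the uniform POVM, no bound polynomial in $d$ and $1/\e$ is possible (Theorem \ref{theorem:uniform}). The common mechanism is that the memory can hold an arbitrary table in the commutation relations of a family of matrices, and that the trace norm can read one entry of this table from very little information about its address.

Section \ref{section:side} defines distinguishability norms with side information. Section \ref{section:results} states the results and relates them to earlier work. Section \ref{section:sums} translates the problem into one about sums of matrices and proves a counting lemma. The theorems are proved in Sections \ref{section:large} and \ref{section:small}, with one technical estimate deferred to Section \ref{section:cycle}. Table \ref{table:comparison} compares the two kinds of side information.

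\subsection*{Notation}

We write $\cH(\C^d)$ for the real space of Hermitian operators on $\C^d$, and $\|\cdot\|_1$ for the trace norm. For a $D\times D$ matrix $A$ we set $\tau(A)=\tr(A)/D$ and $\|A\|_\tau=\tau(A^*A)^{1/2}$. The Euclidean norm of a vector $v$ is $|v|$, the cardinality of a set $X$ is $|X|$, and $[m]=\{1,\dots,m\}$. Logarithms are natural. The symbols $C,c,c_1,\e_0,d_0$ stand for positive absolute constants, and $C,c$ need not be the same in different formulas.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.5}
\small
\begin{tabular}{|c|c|c|}
\hline
 & Classical side information \cite{AL} & Quantum side information \\
\hline
Worst POVM, distortion $1+\e$ & $N\leq C\e^{-2}d^2\log d$ & $N\geq (2\e d^2)^{c/\e}$, for $d^{-2}\leq\e\leq\e_0$ \\
\hline
Worst POVM, fixed distortion $\lambda\geq2$ & $N\leq Cd^2\log d$ & $N\geq d^{2+c/\lambda^2}$, for large $d$ \\
\hline
Uniform POVM, distortion $1+\e\leq 3/2$ & $N\leq C\e^{-2}|\log\e|\,d^2$ & $N\geq\exp(c\min(d,\e^{-1/4}))$ \\
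\hline
\end{tabular}
\medskip
\caption{The number $N$ of outcomes in an optimal sparsification on $\C^d$}
\label{table:comparison}
\end{table}

\section{POVMs and quantum side information}\label{section:side}

A discrete POVM on $\C^d$ is a finite family $\M=(M_i)$ of positive operators with sum $\Id$. Its distinguishability norm, introduced in \cite{MWW}, is $\|\Delta\|_{\M}=\sum_i|\tr(\Delta M_i)|$ for $\Delta\in\cH(\C^d)$.

Suppose now that $\M$ is performed on the first factor of $\C^d\otimes\C^D$. For $\Delta\in\cH(\C^d\otimes\C^D)$ and $M\in\cH(\C^d)$, put
\[ \Delta[M]=\tr_{\C^d}\big((M\otimes\Id)\Delta\big)\in\cH(\C^D), \]
and extend the definition of the norm by
\begin{equation}\label{eq:norm} \|\Delta\|_{\M}=\sum_i\big\|\Delta[M_i]\big\|_1. \end{equation}
An observer who learns the outcome $i$, and then measures $\C^D$ optimally, tells apart two equally likely states $\rho,\sigma$ with error probability $\frac12-\frac14\|\rho-\sigma\|_{\M}$. Formula \eqref{eq:norm} makes sense for any finite family of positive operators.

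A general POVM is represented by a probability measure $\mu$ on the states of $\C^d$ with barycenter $\Id/d$ \cite[Proposition 2.1]{AL}. Its norm is then $\|\Delta\|_{\M}=d\int\|\Delta[\rho]\|_1\dd\mu(\rho)$. The uniform POVM $\U_d$ is obtained when $\mu$ is the law of $\ketbra{\psi}{\psi}$ for a uniformly distributed unit vector $\psi$.

\begin{definition}\label{definition:N}
Let $\M$ be a POVM on $\C^d$ and $\lambda\geq1$. We denote by $N_q(\M,\lambda)$ the least cardinality of a family $\M'$ of positive operators on $\C^d$ such that
\begin{equation}\label{eq:sparsification} \lambda^{-1}\|\Delta\|_{\M}\leq\|\Delta\|_{\M'}\leq\|\Delta\|_{\M} \end{equation}
for every $D\geq1$ and every $\Delta\in\cH(\C^d\otimes\C^D)$.
\end{definition}

The family $\M'$ is not required to sum to $\Id$, nor to be related to the elements of $\M$. After rescaling, lower bounds on $N_q$ therefore apply to all POVMs and sub-POVMs whose norm is within distortion $\lambda$ of $\|\cdot\|_{\M}$. Nothing would change if \eqref{eq:sparsification} were imposed only for differences of states, since $\Delta\otimes\mathrm{diag}(1,-1)$ is a multiple of such a difference.

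If the side information is classical, meaning that $\Delta=\sum_z\Delta_z\otimes\ketbra{z}{z}$, then $\|\Delta\|_{\M}=\sum_z\|\Delta_z\|_{\M}$, and \eqref{eq:sparsification} follows from the case $D=1$. The same is true if $\C^D$ is measured by a fixed POVM \cite[Proposition 5.1]{AL}. A quantum memory of small dimension is harmless as well. Indeed, for fixed $D$, \eqref{eq:norm} is a sum of seminorms on a space of dimension $d^2D^2$, and by \cite{JLLS} it can be sparsified to $\e^{-2}d^2D^2$ terms, up to logarithmic factors. For unrestricted $D$, a net argument gives the following bound, which we record for comparison.

\begin{proposition}\label{proposition:net}
For every POVM $\M$ on $\C^d$ and $0<\e\leq1$, we have $N_q(\M,1+\e)\leq(9d^2/\e)^{d^2}$.
\end{proposition}

\begin{proof}
Let $\mu$ represent $\M$ and put $\omega=d\cdot\mu$. The functions $\rho\mapsto\tr(\rho\,\Gamma)$, $\Gamma\in\cH(\C^d)$, form a subspace of $L^1(\omega)$ of dimension $n\leq d^2$ which contains the constants. Let $f=(f_1,\dots,f_n)$ be an Auerbach basis of this subspace. For every $\Delta$ we can write $\Delta[\rho]=\sum_af_a(\rho)y_a$ almost everywhere. The coordinate functionals are given by functions bounded by $1$, so $\|y_a\|_1\leq\|\Delta\|_{\M}$.

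Set $\eta=\e/(4n)$. Partition the states, up to a null set, into at most $(1+2/\eta)^n$ Borel sets $G$, on each of which $f/\|f\|_{\ell_1}$ stays within $\ell_1$-distance $\eta$ of a fixed vector. Let $\M'$ be the POVM with elements $M'_G=\int_G\rho\dd\omega$. Then
\[ 0\leq\int_G\|\Delta[\rho]\|_1\dd\omega-\|\Delta[M'_G]\|_1\leq2\eta\|\Delta\|_{\M}\int_G\|f\|_{\ell_1}\dd\omega . \]
Summing over $G$ gives $(1-\e/2)\|\Delta\|_{\M}\leq\|\Delta\|_{\M'}\leq\|\Delta\|_{\M}$.
\end{proof}

\section{Obstructions to sparsification}\label{section:results}

\subsection{Arbitrary POVMs}

Our first two theorems should be compared with \cite[Theorem 4.4]{AL}.

\begin{theorem}\label{theorem:small}
Let $0<\e\leq\e_0$ and $d\geq\e^{-1/2}$. There is a discrete POVM $\M$ on $\C^d$ such that
\[ N_q(\M,1+\e)\geq(2\e d^2)^{c/\e}. \]
\end{theorem}

Thus, for every exponent $A$, there is a fixed $\e>0$ for which $O(d^A)$ outcomes do not suffice. At the other end of the range, $\e=d^{-2}$, the theorem gives $2^{cd^2}$ outcomes. This shows that Proposition \ref{proposition:net} is optimal there, up to a factor $O(\log d)$ in the exponent.

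\begin{theorem}\label{theorem:large}
Let $d\geq d_0$ and $1\leq\lambda\leq c\sqrt{\log d/\log\log d}$. There is a discrete POVM $\M$ on $\C^d$ such that
\[ N_q(\M,\lambda)\geq d^{\,2+1/(64\lambda^2)}. \]
\end{theorem}

In particular, with $d^2(\log d)^{O(1)}$ outcomes, the worst distortion is at least of order $\sqrt{\log d/\log\log d}$. In both theorems the POVM is selected from an explicit family by a counting argument.

\subsection{The uniform POVM}

The main theorem of \cite{AL} approximates $\U_d$ by a random POVM with $O(\e^{-2}|\log\e|d^2)$ outcomes. With quantum side information, no choice of the elements achieves a bound of this kind.

\begin{theorem}\label{theorem:uniform}
For $d\geq2$ and $0<\e\leq1$,
\[ N_q(\U_d,1+\e)\geq\exp\big(c\min(d,\e^{-1/4})\big). \]
\end{theorem}

Accuracy $(\log d)^{-5}$ already costs a superpolynomial number of outcomes, and accuracy $d^{-4}$ an exponential number.

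Two questions are left open. We do not know whether $\sup_{\M}N_q(\M,1+\e)$ is polynomial in $d$ for each fixed $\e$. Nor do we know whether $N_q(\U_d,1+\e)=O(d^2)$ for each fixed $\e$.

\subsection{Subspaces of $L^1$}

Give the complex spaces $L^1$ and $\ell_1^N$ their usual operator space structure. For a map $u$ between subspaces of such spaces, $\|u\|_{cb}$ is the supremum over $D$ of the norms of $u\otimes\mathrm{id}$ acting on functions with values in the $D\times D$ matrices, equipped with the trace norm \cite[Lemma 1.7 and Proposition 2.1]{Pisier98}. The complete distortion of an embedding $u$ is $\|u\|_{cb}\|u^{-1}\|_{cb}$.

\begin{corollary}\label{corollary:cb}
Let $n$ be larger than an absolute constant.
\begin{enumerate}
\item[(i)] For $2/n\leq\e\leq\e_0$, some subspace of $L^1$ of dimension at most $n$ embeds into $\ell_1^N$ with complete distortion $1+\e$ only if $N\geq(\e n)^{c/\e}$.
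\item[(ii)] For $1\leq\lambda\leq c\sqrt{\log n/\log\log n}$, some subspace of $L^1$ of dimension at most $n$ embeds into $\ell_1^N$ with complete distortion $\lambda$ only if $N\geq n^{1+c/\lambda^2}$.
\end{enumerate}
\end{corollary}

The closest earlier result known to us goes in the positive direction: the span of $n$ independent Gaussian variables embeds into $\ell_1^{O(n^2)}$ with bounded complete distortion \cite[Theorem 1.13]{Pisier09} (see also \cite{HM}). We are not aware of earlier lower bounds showing that Talagrand's bound fails for complete embeddings.

Lower bounds for dimension reduction in the trace norm appear in \cite{NPS,RV}, and Regev and Vidick \cite{RV} also exploit anticommuting matrices. In those papers one tries to reduce the size of the matrices. Here their size is free, and one tries to reduce the number of points of a commutative measure space. Quantum side information is also known to defeat some randomness extractors \cite{GKKRW}, a phenomenon which was described in operator space terms in \cite{BFS}.

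Some ideas in the proofs come from complexity theory. Storing an arbitrary function in a large, uniformly random register was suggested by the amortized constructions of Potechin \cite{Potechin} and of Applebaum and Arkis \cite{AA}. That the parity of $k$ random signs is typically accessible with about $\sqrt k$ multiplications is familiar from probabilistic polynomials (see \cite{AW}). The cyclic matrix of Section \ref{section:cycle} is a variant of the Feynman--Kitaev clock \cite{KSV}.

\section{POVMs and sums of matrices}\label{section:sums}

\subsection{Tests and models}

Let $X$ be a finite set, equipped with $k$ maps $h_1,\dots,h_k$ from $X$ to a finite set $Z$. We think of $h_j(x)$ as a partial view of $x$. Put $n=k|Z|$. For an index $a=(j,z)\in[k]\times Z$, let $f_a$ be the indicator function of $\{h_j=z\}$.

A \emph{test} is a family $y=(y_a)$ of $n$ Hermitian matrices of the same, arbitrary, size. It defines the function
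\[ y(x)=\sum_af_a(x)y_a=\sum_{j=1}^ky_{j,h_j(x)} . \]
The test is \emph{normalized} if $\|\sum_ae_ay_a\|_1\leq|e|$ for all $e\in\C^n$. For a nonempty set $S\subset X$ and a complex $N\times n$ matrix $T$, put
\[ \|y\|_S=\frac1{|S|}\sum_{x\in S}\|y(x)\|_1,\qquad \|y\|_T=\sum_{i=1}^N\Big\|\sum_aT_{ia}y_a\Big\|_1 . \]
We call $T$ a \emph{$\lambda$-model} of $S$ if $\lambda^{-1}\|y\|_S\leq\|y\|_T\leq\|y\|_S$ for all tests $y$. Every $S$ has a $1$-model with $|S|$ rows.

\begin{lemma}\label{lemma:dictionary}
Suppose that $n\leq d^2$ and that every $\lambda$-model of $S$ has at least $N$ rows. Then there is a discrete POVM $\M$ on $\C^d$ with $N_q(\M,\lambda)\geq N$. There is also a subspace of $L^1$, of dimension at most $d^2$, which does not embed with complete distortion $\lambda$ into $\ell_1^{N'}$ for any $N'<N$.
\end{lemma}

\begin{proof}
Let $E$ be the real span of the restrictions of the $f_a$ to $S$. It contains the constants, so it has a basis $1,g_1,\dots,g_p$, where $p\leq d^2-1$ and each $g_l$ has mean zero on $S$. Choose traceless $B_1,\dots,B_p\in\cH(\C^d)$ which are orthonormal for the Hilbert--Schmidt inner product. For small enough $\kappa>0$, the operators
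\[ M_x=\frac1{|S|}\Big(\Id+\kappa\sum_lg_l(x)B_l\Big),\qquad x\in S, \]
form a POVM $\M$. Every element of $E$ has the form $x\mapsto|S|\tr(\Gamma M_x)$ with $\Gamma\in\cH(\C^d)$. Let $\Gamma_a$ correspond in this way to $f_a$.

Given a test $y$, the operator $\Delta=\sum_a\Gamma_a\otimes y_a$ satisfies $\|\Delta\|_{\M}=\|y\|_S$. For any family $\M'$ it satisfies $\|\Delta\|_{\M'}=\|y\|_T$, where $T_{ia}=\tr(\Gamma_aM'_i)$. Hence \eqref{eq:sparsification} implies that $T$ is a $\lambda$-model of $S$.

Similarly, view the complex span of $E$ inside $L^1(S)$, for the uniform probability on $S$. If $u$ embeds it into $\ell_1^{N'}$ with $\|u\|_{cb}=1$ and $\|u^{-1}\|_{cb}\leq\lambda$, then $T_{ia}=u(f_a)_i$ is a $\lambda$-model of $S$.
\end{proof}

\subsection{A counting lemma}

A model with $N$ rows has $nN$ entries, but normalized tests depend on far fewer parameters. The reason is the one behind Maurey's covering estimate for the $\ell_1$ ball.

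\begin{lemma}\label{lemma:counting}
Let $|X|\geq4$, $\lambda\geq1$ and $\gamma>0$. Assume that for all nonempty $S,S'\subset X$ with $|S\cap S'|\leq|S|/2$, there is a normalized test $y$ such that
\begin{equation}\label{eq:separation} \lambda^{-1}\|y\|_S-\|y\|_{S'}\geq\gamma\qquad\text{or}\qquad\lambda^{-1}\|y\|_{S'}-\|y\|_{S}\geq\gamma . \end{equation}
Then there is a nonempty $S\subset X$ such that the number $N$ of rows of any $\lambda$-model of $S$ satisfies
\[ N\log(5nN)\geq\frac{\gamma^2|X|}{1200\,k^2}. \]
\end{lemma}

\begin{proof}
Fix $b=\lfloor|X|/4\rfloor\geq|X|/8$ disjoint $4$-element subsets of $X$, and consider the sets formed by picking one point in each. By Hoeffding's inequality, a random set of this kind has more than $b/2$ points in common with a given one with probability at most $e^{-b/8}$. A greedy choice therefore yields a family $\mathcal S$ of such sets, with pairwise intersections of size at most $b/2$, and with $\log|\mathcal S|\geq|X|/64$.

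Let $N$ be the least integer such that every $S\in\mathcal S$ has a $\lambda$-model with $N$ rows (we may add zero rows). Let $T$ be such a model of $S$. Using the scalar test whose only nonzero entry is $y_a=1$, we see that $\sum_i|T_{ia}|$ is at most the mean of $f_a$ on $S$. Since $\sum_af_a=k$, this gives $\sum_{i,a}|T_{ia}|\leq k$.

Put $\delta=\gamma^2/(9Nk)$. Round the real and imaginary parts of the entries of $T$ towards zero to multiples of $\delta$, and call the result $\widehat T$. The squared error on a real number $t$ is at most $\delta|t|$. For a normalized test $y$, the Cauchy--Schwarz inequality gives
\[ \big|\,\|y\|_T-\|y\|_{\widehat T}\big|\leq\sum_i\Big(\sum_a|T_{ia}-\widehat T_{ia}|^2\Big)^{1/2}\leq\sqrt{2Nk\delta}<\gamma/2 . \]
If the models $T,T'$ of two distinct sets $S,S'\in\mathcal S$ had the same rounding, we would get
\[ \lambda^{-1}\|y\|_S\leq\|y\|_T<\|y\|_{T'}+\gamma\leq\|y\|_{S'}+\gamma \]
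for all normalized $y$, and likewise with $S$ and $S'$ exchanged. This contradicts \eqref{eq:separation}, so the roundings are distinct.

Finally, $\widehat T/\delta$ is a vector of $\Z^{2nN}$ with $\ell_1$-norm at most $2k/\delta$, and there are at most $(4nN+1)^{2k/\delta}$ such vectors. Hence $|X|/64\leq18Nk^2\gamma^{-2}\log(5nN)$. To conclude, choose $S\in\mathcal S$ for which $N$ rows are necessary.
\end{proof}

\subsection{Storing a table in commutation relations}

The following standard construction is the source of all our tests.

\begin{lemma}\label{lemma:pauli}
Let $I,J$ be finite sets and $\mathcal R\subset I\times J$. There are Hermitian unitaries $(A_u)_{u\in I}$ and $(B_v)_{v\in J}$ on a common finite-dimensional space such that $A_u$ and $B_v$ commute if $(u,v)\in\mathcal R$, and anticommute otherwise. Moreover, these $|I|+|J|$ matrices are orthonormal for $\|\cdot\|_\tau$.
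\end{lemma}

\begin{proof}
Take one qubit for each element of the disjoint union of $I$ and $J$, with Pauli matrices $\sigma^x,\sigma^z$. Set $A_u=\sigma^z_u$ and $B_v=\sigma^z_v\prod_{u:(u,v)\notin\mathcal R}\sigma^x_u$. These are distinct Pauli strings with the required relations.
\end{proof}

\section{Proof of Theorem \ref{theorem:large}}\label{section:large}

Let $A,B$ be orthonormal Hermitian unitaries. If they anticommute, then $(A+B)^2=2\,\Id$. If they commute, then $AB$ is a traceless Hermitian unitary and $(A+B)^2=2\,\Id+2AB$. Thus
\begin{equation}\label{eq:gap} \tau(|A+B|)=\begin{cases}\sqrt2&\text{if $A$ and $B$ anticommute,}\\ 1&\text{if $A$ and $B$ commute.}\end{cases} \end{equation}
We amplify this gap by taking a tensor product. The point is to split the address $x$ into two halves in a different way in each factor, so that no term of the expanded product depends on all of $x$.

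Choose $r$ such that $k=2^r$ satisfies $16\lambda^2\leq k<32\lambda^2$, and let $m\geq2$. Let $X=[m]^k$, with coordinates indexed by $\{0,1\}^r$. For $u\in\{0,1\}^r$, the view $h_u(x)\in[m]^{k-1}$ is obtained by deleting the coordinate $x_u$. Thus $n=km^{k-1}$. For $i\in[r]$ and $b\in\{0,1\}$, set $x^{i,b}=(x_v)_{v_i\neq b}$. For each $i$, the map $x\mapsto(x^{i,0},x^{i,1})$ identifies $X$ with a product of two sets.

Let $S,S'$ be as in Lemma \ref{lemma:counting}, and put $F=S\setminus S'$. For each $i$, Lemma \ref{lemma:pauli} provides two families of matrices $A^{i,0}(\cdot)$ and $A^{i,1}(\cdot)$ such that $A^{i,0}(x^{i,0})$ and $A^{i,1}(x^{i,1})$ anticommute if $x\in F$, and commute otherwise. Denoting by $D$ the total dimension, consider
\[ y(x)=\frac1D\bigotimes_{i=1}^r\big(A^{i,0}(x^{i,0})+A^{i,1}(x^{i,1})\big)=\sum_{u\in\{0,1\}^r}\frac1D\bigotimes_{i=1}^rA^{i,u_i}(x^{i,u_i}). \]
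The term of index $u$ involves the coordinate $x_v$ exactly when $v_i\neq u_i$ for some $i$, that is, when $v\neq u$. It is therefore of the form $y_{u,h_u(x)}$, and $y$ is a test.

The matrices $Dy_{u,z}$ are orthonormal for $\|\cdot\|_\tau$. Indeed, if $(u,z)\neq(u',z')$, then for some $i$ the $i$th factors are distinct members of the orthonormal system of Lemma \ref{lemma:pauli}. Since $\tau(|G|)\leq\|G\|_\tau$ for every matrix $G$, the test is normalized.

By \eqref{eq:gap}, $\|y(x)\|_1$ equals $\sqrt k$ on $F$ and $1$ elsewhere. Hence $\|y\|_S\geq\sqrt k/2\geq2\lambda$ and $\|y\|_{S'}=1$. Lemma \ref{lemma:counting} applies with $\gamma=1$, and gives a set all of whose $\lambda$-models satisfy
\begin{equation}\label{eq:large} N\log(5nN)\geq\frac{m^k}{1200\,k^2}. \end{equation}

It remains to choose $m$. Let $m_0=(d^2/k)^{1/(k-1)}$ and $m=\lfloor m_0\rfloor$, so that $n\leq d^2$. With suitable constants $c$ and $d_0$, the assumption on $\lambda$ gives $k\leq\log d$ and $d^{1/(2k)}\geq(\log d)^5$. In particular $m_0\geq d^{1/k}\geq k$, whence
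\[ m^k\geq(1-1/k)^km_0^k\geq\frac{d^{2+1/k}}{4k}. \]
We may assume $N\leq d^3$, so that $\log(5nN)\leq6\log d$. Then \eqref{eq:large} yields
\[ N\geq\frac{c\,d^{2+1/k}}{(\log d)^4}\geq d^{2+1/(2k)}\geq d^{2+1/(64\lambda^2)} \]
for $d\geq d_0$. Lemma \ref{lemma:dictionary} completes the proof. \qed

\section{Proofs of Theorems \ref{theorem:small} and \ref{theorem:uniform}}\label{section:small}

For small distortion we want each view to be a tiny part of the address. The views will be added up to form a Hamiltonian $H$, whose evolution moves a pointer in the table. The next proposition, proved in Section \ref{section:cycle}, shows that trace norms of matrices depending \emph{affinely} on $H$ can see the result of this evolution.

\begin{proposition}\label{proposition:cycle}
Let $A,B$ be Hermitian unitaries on $\C^D$, and let $L\geq4$ be an integer. For $H\in\cH(\C^D)$, put
\[ W(H)=\big(A\,e^{-iH}Be^{iH}\big)^2 . \]
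There are real-affine maps $Y_0,Y_1:\cH(\C^D)\to\cH(\C^{16LD})$ for which $\Phi(H)=\|Y_1(H)\|_1-\|Y_0(H)\|_1$ has the following properties.\begin{enumerate}
\item[(i)] For all $H$, we have $0\leq\Phi(H)\leq1$ and $\|Y_0(H)\|_1\leq\|Y_1(H)\|_1\leq200L(L+\|H\|_\tau)$.
\item[(ii)] If $\|H\|_\tau\leq L/1600$ and $\|W(H)-\Id\|_\tau\leq1/20$, then $\Phi(H)\geq2/5$.
\item[(iii)] If $\|H\|_\tau\leq L/1600$ and $\|W(H)+\Id\|_\tau\leq1/20$, then $\Phi(H)\leq1/100$.
\end{enumerate}
\end{proposition}

The relative size of the effect is $L^{-2}$. It matters that $L$ is compared with $\|H\|_\tau$ rather than with the operator norm, because a sum of $k$ orthonormal terms then costs only $L\approx\sqrt k$.

\subsection{Proof of Theorem \ref{theorem:small}}

Let $k=\lfloor c_1/\e\rfloor$ and $m=\lfloor d^2/k\rfloor$, where $c_1\leq1/4$ is a small constant fixed below. Taking $\e_0$ small afterwards makes $k$ as large as we like. Since $d^2\geq1/\e$, we have $m\geq2\e d^2\geq2$. Let $X=[m]^k$ with the views $h_j(x)=x_j$, so that $n=km\leq d^2$.

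Identify $[m]$ with a set of nonzero elements in a group $G=(\Z/2\Z)^p$, so that $X\subset G^k$. Let $S,S'$ be as in Lemma \ref{lemma:counting}, and put $F=S\setminus S'$. By Lemma \ref{lemma:pauli}, there are Hermitian unitaries $A_u,B_v$, for $u,v\in G^k$, which commute if $u+v\in F$ and anticommute otherwise. Add a register with orthonormal basis $(\ket u)_{u\in G^k}$, and set
\[ A=\sum_u\ketbra uu\otimes A_u,\qquad B=\sum_v\ketbra vv\otimes B_v . \]
For $z\in[m]$, let $V_j(z)$ act on this register by adding $z$ to the $j$th coordinate. For $x\in X$, the operators $V_1(x_1),\dots,V_k(x_k)$ are commuting orthonormal Hermitian unitaries. Define
\[ H(x)=\frac\pi2\sum_{j=1}^kV_j(x_j),\qquad\text{so that}\qquad\|H(x)\|_\tau=\frac\pi2\sqrt k . \]
The unitary $e^{iH(x)}=i^k\prod_jV_j(x_j)$ is, up to a phase, the translation by $x$. Therefore
\[ e^{-iH(x)}Be^{iH(x)}=\sum_u\ketbra uu\otimes B_{u+x} \]
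and
\[ W(H(x))=\sum_u\ketbra uu\otimes(A_uB_{u+x})^2=\begin{cases}\Id&\text{if }x\in F,\\-\Id&\text{otherwise.}\end{cases} \]

Apply Proposition \ref{proposition:cycle} with $L=\lceil800\pi\sqrt k\rceil$. If $Y$ is either $Y_0$ or $Y_1$, then $x\mapsto Y(H(x))$ is the function associated with the test
\[ y_{j,z}=Y\Big(\frac\pi2V_j(z)\Big)-\Big(1-\frac1k\Big)Y(0). \]
By (i), we have $\|y(x)\|_1\leq400L^2$ and $\|y_{j,z}\|_1\leq CL^2$. In particular, $y/(CL^2\sqrt n)$ is normalized.

The mean of $\Phi(H(x))$ is at least $1/5$ on $S$, by (i) and (ii), and at most $1/100$ on $S'$, by (iii). Hence one of the two tests satisfies $\big|\,\|y\|_S-\|y\|_{S'}\big|\geq0.09$. Choose $c_1$ so small that $400L^2\e\leq0.05$. Dividing the larger of these two norms by $1+\e$ then leaves a difference of at least $0.04$. So Lemma \ref{lemma:counting} applies with $\lambda=1+\e$ and $\gamma=c/(k\sqrt n)$. It gives a set all of whose $(1+\e)$-models satisfy
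\[ N\log(5nN)\geq c\,m^{k-1}/k^5 . \]
If $N\leq m^k$, then $\log(5nN)\leq Ckm$, and so $N\geq c\,m^{k-2}/k^6$. Since $m\geq2$ and $k$ is large, we obtain in all cases
\[ N\geq m^{k/2}\geq(2\e d^2)^{c/\e}. \]
Lemma \ref{lemma:dictionary} completes the proof. \qed

\begin{proof}[Proof of Corollary \ref{corollary:cb}]
Take $d=\lfloor\sqrt n\rfloor$, where $n$ is the dimension in the statement, so that $n/2\leq d^2\leq n$. The proofs of Theorems \ref{theorem:small} and \ref{theorem:large} bound the number of rows of arbitrary models, and the second assertion of Lemma \ref{lemma:dictionary} applies. For (ii), the assumption on $\lambda$ allows the factor $1/2$ to be absorbed in $n^{c/\lambda^2}$.
\end{proof}

\subsection{Proof of Theorem \ref{theorem:uniform}}

We prove that
\begin{equation}\label{eq:uniform-claim} N_q(\U_d,1+\e)\geq2^k/4\qquad\text{whenever } 2\leq k<d\ \text{ and }\ k^3(\log k)^2\leq c/\e . \end{equation}
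The theorem follows by taking $k$ to be the integer part of a small multiple of $\min(d,\e^{-1/4})$. When this minimum is below an absolute constant, we use instead the bound $N_q(\U_d,1+\e)\geq d^2$, which holds because $\|\cdot\|_{\U_d}$ is a norm on $\cH(\C^d)$.

\medskip

\emph{Reduction to a simplex.} Let $\M'$ have $N$ elements and satisfy \eqref{eq:sparsification} with $\M=\U_d$ and $\lambda=1+\e$. Let $\Omega$ be the simplex of probability vectors $w=(w_0,\dots,w_k)$, with vertices $e_0,\dots,e_k$, and let $\mu$ be its uniform probability measure. Fix orthonormal vectors $\ket0,\dots,\ket k$ in $\C^d$. To an affine map $Y$ from $\Omega$ to Hermitian matrices, associate
\[ \Delta=\frac1{k+1}\sum_{j=0}^k\ketbra jj\otimes Y(e_j). \]
If $\psi$ is uniform on the sphere of $\C^d$, then $(|\psi_j|^2)_{0\leq j\leq k}=sw$, where $w$ has law $\mu$ and the scalar $s$ is independent of $w$, with mean $(k+1)/d$. Hence $\|\Delta\|_{\U_d}=\int\|Y\|_1\dd\mu$.

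Each vector $(\bra jM'_i\ket j)_{0\leq j\leq k}$ is a nonnegative multiple of a point of $\Omega$. So $\|\Delta\|_{\M'}=\int\|Y\|_1\dd\nu$, where $\nu$ is a positive measure on $\Omega$ which is supported on at most $N$ points and does not depend on $Y$. For every affine $Y$, we thus have
\begin{equation}\label{eq:simplex} \frac1{1+\e}\int\|Y\|_1\dd\mu\leq\int\|Y\|_1\dd\nu\leq\int\|Y\|_1\dd\mu . \end{equation}

We may assume $\e\leq1/100$. The choice $Y=1$ gives $\nu(\Omega)\geq0.99$. The choice $Y(w)=\left(\begin{smallmatrix}0&w\\ w^{T}&0\end{smallmatrix}\right)$, whose trace norm is $2|w|$, gives
\[ \int|w|\dd\nu\leq\int|w|\dd\mu\leq\Big(\int|w|^2\dd\mu\Big)^{1/2}=\sqrt{\frac2{k+2}}. \]
By Markov's inequality, the complement of $\Omega_0=\{w\in\Omega:|w|\leq200/\sqrt k\}$ has measure at most $1/100$ for both $\mu$ and $\nu$.

\medskip

\emph{The table.} Put $q=6k$ and $Q=q+2$. For $w\in\Omega$, define
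\[ \mathcal C(w)=(\lfloor qw_1\rfloor,\dots,\lfloor qw_k\rfloor)+\{0,1\}^k\subset\{0,\dots,Q-1\}^k, \]
and identify the last set with $(\Z/Q\Z)^k$. Let $F$ be the union of the sets $\mathcal C(w)$ over the support of $\nu$.

If $\mathcal C(w)$ meets $F$, then $(w_1,\dots,w_k)$ lies in one of at most $N$ cubes of side $3/q$. In these coordinates $\mu$ has density $k!$, so
\begin{equation}\label{eq:volume} \mu\{w:\mathcal C(w)\cap F\neq\emptyset\}\leq Nk!\,(2k)^{-k}\leq N2^{-k}. \end{equation}
Use Lemma \ref{lemma:pauli} to choose $A_s,B_t$, for $s,t\in(\Z/Q\Z)^k$, which commute if $t-s\in F$ and anticommute otherwise.

\medskip

\emph{The pointer.} The address $w$ is now continuous, so translations can only be performed approximately. Let $R=\lceil Ck\log k\rceil$, where $C$ is a large constant, and let $J=QR$. For $t\in\R/J\Z$, put $\cell(t)=\lfloor t/R\rfloor\in\Z/Q\Z$. On the space with basis $(\ket u)_{u\in\Z/J\Z}$, let $P$ be the operator with eigenvectors $J^{-1/2}\sum_ue^{-2\pi ilu/J}\ket u$ and eigenvalues $\pi(2l-J+1)/J$, for $0\leq l<J$. Then $\tau(P)=0$ and $\|P\|_\tau\leq\pi$. Summing a geometric series, we find for real $a$
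\begin{equation}\label{eq:dirichlet} |\bra ve^{iaP}\ket u|=\Big|\frac1J\sum_{l=0}^{J-1}e^{2\pi il(u+a-v)/J}\Big|\leq\frac1{2\,\mathrm{dist}(v,u+a)}, \end{equation}
the distance being taken in $\R/J\Z$.

Choose $u$ uniformly, and then $v$ with probability $|\bra ve^{iaP}\ket u|^2$. Let $t$ be the distance from $u+a$ to $R\Z$. Given $u$ with $t\geq1$, estimate \eqref{eq:dirichlet} bounds the probability that $\cell(v)\neq\cell(u+a)$ by $\frac12\sum_{l\geq0}(t+l)^{-2}\leq1/t$. Moreover, $\lfloor t\rfloor$ takes each value with probability at most $2/R$. Consequently, for every $a$,
\begin{equation}\label{eq:crossing} \mathbf P\big(\cell(v)\neq\cell(u+a)\big)\leq\frac{2(2+\log R)}R\leq\frac1{6400\,k}, \end{equation}
where the last inequality determines the constant in $R$.

Now take $k$ such registers, let $P_j$ be the operator $P$ acting on the $j$th one, and apply $\cell$ coordinatewise. Set
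\[ A=\sum_u\ketbra uu\otimes A_{\cell(u)},\qquad B=\sum_v\ketbra vv\otimes B_{\cell(v)},\qquad H(w)=qR\sum_{j=1}^kw_jP_j . \]
The $P_j$ are orthogonal, so $\|H(w)\|_\tau\leq\pi qR|w|$. Fix $w$, write $H=H(w)$ and $a=qR(w_1,\dots,w_k)$, and let $B'=\sum_u\ketbra uu\otimes B_{\cell(u+a)}$. By \eqref{eq:crossing} and a union bound over the coordinates,
\[ \|Be^{iH}-e^{iH}B'\|_\tau^2=\frac1{J^k}\sum_{u,v}|\bra ve^{iH}\ket u|^2\,\|B_{\cell(v)}-B_{\cell(u+a)}\|_\tau^2\leq\frac4{6400}. \]
It follows that $\|W(H)-(AB')^2\|_\tau\leq1/20$.

For every $u$, the difference $\cell(u+a)-\cell(u)$ belongs to $\mathcal C(w)$. Hence $(AB')^2=\Id$ if $w$ lies in the support of $\nu$, and $(AB')^2=-\Id$ if $\mathcal C(w)\cap F=\emptyset$.

\medskip

\emph{Conclusion.} Apply Proposition \ref{proposition:cycle} with $L=\lceil1600\cdot200\pi qR/\sqrt k\rceil\leq Ck^{3/2}\log k$, so that $\|H(w)\|_\tau\leq L/1600$ on $\Omega_0$. Together with \eqref{eq:volume}, it gives
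\[ \int\Phi(H(w))\dd\nu\geq\frac25\,\nu(\Omega_0)\geq0.39,\qquad\int\Phi(H(w))\dd\mu\leq0.02+N2^{-k}. \]
On the other hand, \eqref{eq:simplex} applies to $Y_0\circ H$ and $Y_1\circ H$. It shows that the first integral exceeds the second by at most
\[ \e\int\|Y_0(H(w))\|_1\dd\mu\leq400L^2\e\leq0.1, \]
provided the constant in \eqref{eq:uniform-claim} is small enough. Therefore $N2^{-k}\geq1/4$. \qed

\section{Proof of Proposition \ref{proposition:cycle}}\label{section:cycle}

We first approximate the exponential by a product of $L$ M\"obius maps. With $L$ equal Cayley factors the error would be of order $|s|^3/L^2$, which is too large when $|s|$ is a small multiple of $L$. We avoid this by spreading the zeros over a semicircle.

\begin{lemma}\label{lemma:blaschke}
For every integer $L\geq1$, there are $R\geq L$ and $\theta_1,\dots,\theta_L\in(0,\pi)$ with $\sum_j1/\sin\theta_j\leq\pi L/2$ and the following property. If
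\[ z_j=Re^{i\theta_j},\qquad b_j(s)=\frac{1-s/z_j}{1-s/\overline{z_j}},\qquad b=b_1\cdots b_L, \]
then $|b(s)-e^{is}|\leq4|s|/L$ for all real $s$.
\end{lemma}

\begin{proof}
Divide $[-1,1]$ into $L$ equal intervals, and let $\cos\theta_1,\dots,\cos\theta_L$ be their midpoints. The convexity of $(1-t^2)^{-1/2}$ gives the bound on $\sum_j1/\sin\theta_j$. Put $p_l=\sum_j\sin(l\theta_j)$ and $R=2p_1$. The concavity of $(1-t^2)^{1/2}$ gives $R\geq\pi L/2$.

For $l\geq2$, the function $t\mapsto\sin(l\arccos t)$ has total variation $2l$ on $[-1,1]$, and its integral is $\int_0^\pi\sin(l\theta)\sin\theta\dd\theta=0$. Comparing its value at each midpoint with its mean on the corresponding interval, we get $|p_l|\leq2l$.

For $|s|\leq R/2$, expanding the logarithms yields
\[ b(s)=\exp\Big(2i\sum_{l\geq1}\frac{p_l}l\Big(\frac sR\Big)^l\Big). \]
The term $l=1$ contributes $is$. The remaining terms are purely imaginary, and their sum has modulus at most $8(s/R)^2\leq4|s|/R$. For $|s|>R/2$, we simply use $|b(s)-e^{is}|\leq2\leq4|s|/R$.
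\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition:cycle}]
Define unitaries $U_0,\dots,U_{8L-1}$ on $\C^D$ by writing twice the list
\[ b_1(H),\dots,b_L(H),\ B,\ b_1(-H),\dots,b_L(-H),\ A \]
and then appending $L'=4L-4\geq3L$ copies of $\Id$. Their product is
\[ \widetilde W=U_{8L-1}\cdots U_0=\big(A\,b(-H)B\,b(H)\big)^2 . \]
Lemma \ref{lemma:blaschke} gives $\|b(\pm H)-e^{\pm iH}\|_\tau\leq4\|H\|_\tau/L$, and hence
\begin{equation}\label{eq:holonomy} \|\widetilde W-W(H)\|_\tau\leq16\|H\|_\tau/L . \end{equation}

If $U_p$ is the entry $b_j(\pm H)$ of the list, put $G_p=(\Id\mp H/\overline{z_j})/\sin\theta_j$. For the other $4L$ indices, put $G_p=\Id$. Since $|1-s/\overline{z_j}|\geq\sin\theta_j$ for real $s$, we have $|G_p\xi|\geq|\xi|$ for all $p$ and all $\xi\in\C^D$. Define an operator $\Lambda$ on sequences $v=(v_p)_{p\in\Z/8L\Z}$ of vectors of $\C^D$ by
\[ (\Lambda v)_p=G_p(v_{p+1}-U_pv_p). \]
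The factors $G_p$ clear the denominators of the $U_p$, so $\Lambda$ is an affine function of $H$. Adding up the trace norms of its blocks, we find
\begin{equation}\label{eq:size} \frac{\|\Lambda\|_1}D\leq8\Big(1+\frac{\|H\|_\tau}L\Big)\sum_{j=1}^L\frac1{\sin\theta_j}+8L\leq21(L+\|H\|_\tau). \end{equation}

Let $\sigma=1/(8L)$, and set
\[ Y_0(H)=\frac1{2\sigma D}\begin{pmatrix}0&\Lambda\\ \Lambda^*&0\end{pmatrix},\qquad Y_1(H)=\frac1{2\sigma D}\begin{pmatrix}\sigma\,\Id&\Lambda\\ \Lambda^*&\sigma\,\Id\end{pmatrix}. \]
Denote by $(s_l)$ the singular values of $\Lambda$. The two block matrices have eigenvalues $\pm s_l$ and $\sigma\pm s_l$ respectively, so
\begin{equation}\label{eq:tent} \Phi(H)=\frac1D\sum_l\max\Big(1-\frac{s_l}\sigma,\,0\Big). \end{equation}
It remains to count the small singular values of $\Lambda$. We write the eigenvalues of $\widetilde W$ as $e^{i\vartheta}$ with $\vartheta\in(-\pi,\pi]$.

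\medskip

\emph{Upper bound.} Consider the unitary $\mathcal U$ given by $(\mathcal Uv)_{p+1}=U_pv_p$. Each eigenvalue $e^{i\vartheta}$ of $\widetilde W$ contributes to the spectrum of $\mathcal U$ the $8L$ solutions of $\zeta^{8L}=e^{i\vartheta}$. The inequality $|1-\zeta|<\sigma$ forces $|\arg\zeta|<\pi/(16L)$. It therefore holds for at most one of these solutions, and only if $|\vartheta|<\pi/2$.

We have $|\Lambda v|\geq|(\Id-\mathcal U)v|$ for all $v$. By the minimax principle, the number of $s_l<\sigma$ is at most the number of eigenvalues of $\widetilde W$ with $|\vartheta|<\pi/2$. These eigenvalues satisfy $|e^{i\vartheta}+1|^2>2$, so \eqref{eq:tent} gives
\begin{equation}\label{eq:upper} 0\leq\Phi(H)\leq\min\Big(1,\ \frac12\|\widetilde W+\Id\|_\tau^2\Big). \end{equation}

\medskip

\emph{Lower bound.} Let $\xi$ be a unit eigenvector of $\widetilde W$ with $|\vartheta|\leq1/4$. Starting from $v_0=\xi$, put $v_{p+1}=U_pv_p$ during the first $4L+4$ steps, and $v_{p+1}=e^{-i\vartheta/L'}v_p$ during the last $L'$ steps. The sequence closes up, because $v_{8L}=e^{-i\vartheta}\widetilde W\xi=\xi$. Only the last $L'$ coordinates of $\Lambda v$ can be nonzero, and
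\[ \frac{|\Lambda v|^2}{|v|^2}=\frac{L'\,|e^{-i\vartheta/L'}-1|^2}{8L}\leq\frac{\vartheta^2}{8LL'}\leq\frac1{384L^2}\leq\Big(\frac\sigma2\Big)^2 . \]
Orthogonal eigenvectors $\xi$ produce orthogonal vectors $v$ with orthogonal images $\Lambda v$. So the number of $s_l\leq\sigma/2$ is at least the number of eigenvalues of $\widetilde W$ with $|\vartheta|\leq1/4$. The other eigenvalues satisfy $|e^{i\vartheta}-1|^2\geq1/17$, and \eqref{eq:tent} gives
\begin{equation}\label{eq:lower} \Phi(H)\geq\frac12\Big(1-17\,\|\widetilde W-\Id\|_\tau^2\Big). \end{equation}

\medskip

By \eqref{eq:size}, $\|Y_0(H)\|_1=8L\|\Lambda\|_1/D\leq168L(L+\|H\|_\tau)$. Together with \eqref{eq:upper}, this proves (i). Under the assumptions of (ii), estimate \eqref{eq:holonomy} gives $\|\widetilde W-\Id\|_\tau\leq0.06$, and we conclude by \eqref{eq:lower}. Under those of (iii), it gives $\|\widetilde W+\Id\|_\tau\leq0.06$, and we conclude by \eqref{eq:upper}.
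\end{proof}

\end{document}
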